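# Stratified Populations on a Network Without Diminishing Returns: Two Non-Concave Nodes Make Selfish and Nodal Revision Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal and Tallapragada proved that a stratified population on a network approaches the set of Nash equilibria under three levels of coordination, provided every cumulative payoff is strictly concave. We show that concavity is the exact boundary of this result for two of the three levels. Take any non-concave $C^2$ function and any smooth vector field on a closed manifold. For selfish agents, and again for nodal coordination, we construct a network in which two nodes carry rescaled copies of the function and all other nodes are strictly concave. The population has a locally attracting invariant manifold, on which it follows an arbitrarily good $C^1$ approximation of the vector field, up to a change of time unit. In particular, it can have stable cycles and chaotic attractors. Population-wide coordination behaves differently. For arbitrary $C^2$ payoffs, a solution approaches the set of rest points whenever the planner's optimizer is unique at its limit points.

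## I. Introduction

If the payoff of each choice depends only on how many agents make that choice, then the population plays a potential game. The standard Smith dynamics converges in such a game, whatever the shape of the payoffs. The stratified model of [1] has payoffs of this separable kind, but its convergence theorems assume diminishing returns. In this paper, we ask how much of that assumption is needed.

### A. Literature Survey

Reference [1] introduces the stratified Smith dynamics (SSD), the nodal best response dynamics (NBRD) and network restricted payoff maximization (NRPM). Reference [2] bounds their steady state utility. Both assume strict concavity throughout, and we know of no study of these dynamics without it. Convergence in unstratified potential games is treated in [3]. Asking for the largest admissible class of payoffs follows work such as [4], which concerns existence of equilibria in congestion games.

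Arbitrarily complex behavior is known for competing species [5]. Replicator dynamics in matrix games can approximate arbitrary flows on finite time intervals [6]. These constructions encode the target system in the dependence of one payoff on the other population fractions. That dependence is absent here.

Our method borrows three ideas. The first is the realization of vector fields on invariant manifolds through a single nonlocal term [7]. The second is the use of fast variables as a neural network [8], [9]. The third is stabilization by a weighted Gramian [10].

### B. Contributions

We prove a dichotomy for SSD and NBRD. Consider a class of $C^2$ payoffs that contains the strictly concave ones and is closed under rescaling and adding linear terms. If all its members are concave, every solution approaches the Nash set. Otherwise, every smooth flow on a closed manifold occurs, up to a small $C^1$ error, on a locally attracting invariant manifold.

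The network and its concave payoffs depend on the flow, but only two nodes are non-concave, whatever the dimension of the flow. For SSD, one such node cannot produce a Hopf bifurcation at an interior rest point.

We also extend the convergence theorem for NRPM to non-concave payoffs, for solutions with no ties at their limit points. The NBRD examples have no ties near their attractors, so ties do not explain the difference between the two.

### C. Organization

Section II recalls the model. Section III reduces the problem to one system of linear filters. Sections IV, V and VI treat SSD, NBRD and NRPM, and Section VII concludes. The lemmas are proved in the appendix.

### D. Notation and Definitions

We write $[a]_+=\max\{a,0\}$ and $\mathbf x(T)=\sum_{i\in T}x_i$. Smooth means $C^\infty$. A closed manifold is smooth, compact, without boundary and of positive dimension. A matrix is Hurwitz if its eigenvalues have negative real parts.

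## II. Problem Setup

Let $(\mathcal V,\mathcal E)$ be a connected undirected graph, and let $\mathcal N^i$ be the set of neighbors of $i$. The state $\mathbf x$ lies in the probability simplex $\mathcal S$. Node $i$ has a $C^2$ cumulative payoff $p_i$, normalized by $p_i(0)=0$, and a payoff density $u_i=p_i'$. The social utility is $U(\mathbf x)=\sum_ip_i(x_i)$. Assumption **(A1)** of [1] is that each $p_i$ is strictly concave. The Nash set is

$$\mathcal{NE}=\{\mathbf x\in\mathcal S: u_i(x_i)\ge u_j(x_j)\text{ whenever }x_i>0,\ j\in\mathcal N^i\}.$$

Without concavity, these inequalities concern only the newest strata.

The dynamics have the flow balanced form

$$\dot x_i=\sum_{j\in\mathcal N^i}(\delta_{ji}-\delta_{ij}).\tag{1}$$

Their definitions in [1] make sense without (A1).

- *SSD.* The outflows are
$$\delta_{ij}=\int_0^{x_i}[u_j(x_j)-u_i(y)]_+\,dy.\tag{2}$$
- *NBRD.* Node $i$ splits $x_i$ into non-negative parts $\delta_{ii}$ and $\delta_{ij}$, $j\in\mathcal N^i$, that maximize $p_i(\delta_{ii})+\sum_{j\in\mathcal N^i}p_j(x_j+\delta_{ij})$.
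- *NRPM.* Let $\mathcal R(\mathbf x)$ be the set of states obtained from $\mathbf x$ by moving each agent along at most one edge. Then $\dot{\mathbf x}=\mathbf z-\mathbf x$, where $\mathbf z$ maximizes $U$ on $\mathcal R(\mathbf x)$.

All maxima are global. A *solution* is an absolutely continuous curve on $[0,\infty)$ that satisfies the equation almost everywhere, for some choice of optimizers.

**Remark 2.1** *(Role of stratification).* The unstratified Smith dynamics has outflows $x_i[u_j(x_j)-u_i(x_i)]_+$. It satisfies $\dot U=\sum_i\sum_{j\in\mathcal N^i}x_i[u_j(x_j)-u_i(x_i)]_+^2$, so it approaches $\mathcal{NE}$ on every network in this paper. •

Strictness in (A1) is easily removed.

**Lemma 2.2** *(Concave payoffs).* If every $p_i$ is concave, then every solution of SSD or NBRD approaches $\mathcal{NE}$. •

Now fix any non-concave $C^2$ function $p:\mathbb R_+\to\mathbb R$ with $p(0)=0$. Put $v=p'$ and fix $s>0$ with $v'(s)>0$. A *copy* of $p$ is a function $\alpha p(\gamma y)+cy$ with $\alpha,\gamma>0$ and $c\in\mathbb R$.

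Our constructions use a convenient total mass $\rho$. Replacing $\mathbf x$ by $\mathbf x/\rho$ and $u_i(y)$ by $u_i(\rho y)$ restores total mass one. This preserves both dynamics, strict concavity and the property of being a copy.

## III. Universal Families of Dynamics

Let $\Lambda$ be a compact invariant $C^1$ submanifold, without boundary, of a $C^1$ vector field. We call it *normally attracting* if there are $C$ and $\omega>\omega'\ge0$ such that the linearized flow has norm

- at most $Ce^{\omega'|t|}$ on $T\Lambda$, for all $t$;
- at most $Ce^{-\omega t}$ on the normal (quotient) bundle, for $t\ge0$.

Such a manifold is asymptotically stable [11], [12].

**Definition 3.1** *(Realization and universality).* Let $g$ be a smooth vector field on a closed manifold $M$. A vector field $\mathbf F$ *$\varepsilon$-realizes* $g$ if there are a normally attracting manifold $\Lambda$, a constant $c>0$ and a smooth map $\pi$ from a neighborhood of $\Lambda$ to $M$, such that $\pi|_\Lambda$ is a diffeomorphism and

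$$\big\|c\,(D\pi\,\mathbf F)\circ(\pi|_\Lambda)^{-1}-g\big\|_{C^1}<\varepsilon.$$

Here $\mathbf F$ need only be defined and $C^1$ near $\Lambda$. A family is *universal* if, for all $M$, $g$ and $\varepsilon>0$, some member $\varepsilon$-realizes $g$. •

Realization is unaffected by affine changes of coordinates and by changes of time unit. It also survives two kinds of perturbation.

**Lemma 3.2** *(Persistence).*

(a) If $\mathbf F$ $\varepsilon$-realizes $g$, then so does every field sufficiently $C^1$-close to it near $\Lambda$, with rates arbitrarily close to $\omega,\omega'$.

(b) Consider a smooth system $\dot{\mathbf a}=\mu\mathbf f(\mathbf a,\mathbf b,\mu)$, $\dot{\mathbf b}=\mathbf h(\mathbf a,\mathbf b,\mu)$. Suppose that $\mathbf h(\cdot,\cdot,0)$ vanishes on a smooth graph $\mathbf b=\mathbf b_0(\mathbf a)$ and that $D_{\mathbf b}\mathbf h$ is Hurwitz there. If the *reduced field* $\mathbf f(\mathbf a,\mathbf b_0(\mathbf a),0)$ $\varepsilon$-realizes $g$, then so does the system for all small $\mu>0$. •

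Let $\mathcal F$ be a finite set, partitioned into $\mathcal F_1,\dots,\mathcal F_n$. A *filter system* is

$$\dot w_f=\lambda_f(Y-w_f)\quad(f\in\mathcal F),\qquad Y=\sum_{l=1}^n\varphi_l\Big(\sum_{f\in\mathcal F_l}a_fw_f\Big).\tag{3}$$

We require $\lambda_f>0$, $0<|a_f|<1$ and $\sum_fa_f=0$. Each $\varphi_l$ is smooth, with positive and bounded derivative. We write $a^+=\sum_f[a_f]_+$.

**Lemma 3.3** *(One feedback signal suffices).* The family of filter systems is universal. •

All feedback in (3) passes through the scalar $Y$. This is why the number of non-concave nodes will not grow with $\dim M$.

Both constructions below fix a reference state $\bar{\mathbf x}$ with positive entries and write $\mathbf x=\bar{\mathbf x}+\sigma\boldsymbol\xi$. On a prescribed ball of values of $\boldsymbol\xi$, we choose payoffs depending on $\sigma$ such that

$$\delta_{ik}=J_{ik}+\sigma\Delta_{ik}(\boldsymbol\xi)+o(\sigma)\quad\text{in }C^1\text{ as }\sigma\to0,\tag{4}$$

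where the constants $J_{ik}$ balance at every node. We call $\Delta_{ik}$ the *increments*. The dynamics of $\boldsymbol\xi$ then converges in $C^1$ to the *limit system*, which is (1) with increments in place of outflows. By Lemma 3.2(a), it suffices that the limit system $\varepsilon$-realizes $g$. We then prescribe a ball containing $\Lambda$ in its interior and choose $\sigma$ last.

## IV. Stratified Smith Dynamics

The two non-concave nodes are a *pump* $P$ and an *amplifier* $A$. Poorly paid agents leave the old strata of $P$, while its well paid newest stratum draws agents back. This sustains a circulation. At $A$, extra mass attracts more mass, and we tune this effect to nearly cancel the extra outflow.

### A. Construction of the Network

Fix a filter system. Besides $P$ and $A$, take nodes $q,h,o$, nodes $f,f'$ for each $f\in\mathcal F$, and a node $l$ for each $l=1,\dots,n$. The edges, oriented toward the higher marginal payoff, are

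$$\begin{gathered}q\to P,\quad q\to h,\quad h\to A,\quad A\to l,\quad h\to l,\quad l\to o,\quad o\to P,\\ A\to f\ \ (a_f>0),\qquad h\to f\ \ (a_f<0),\qquad f\to f'\to l\ \ (f\in\mathcal F_l).\end{gathered}\tag{5}$$

Let $G(c)=\int_0^s[c-v(y)]_+dy$. Choose regular values $v_1,v_2$ of $v|_{[0,s]}$ such that

$$\min_{[0,s]}v<v_1<v_2<v(s),\qquad G(v_2)v'(s)<D^2,\quad\text{where }D=v(s)-v_2.\tag{6}$$

This is possible because regular values are open and dense, and $G(c)\to0$ as $c\downarrow\min_{[0,s]}v$. Near $v_1$ and $v_2$, the function $G$ is $C^1$ with $G'>0$.

Fix $0<r<\min_f|a_f|$ and put

$$\theta=\frac2{2+r},\qquad L=a^++2n,\qquad R=r+\frac L\theta.$$

We use small positive parameters $\alpha,\tau,\mu$ and large ones $\beta,\kappa$. The two copies of $p$ have densities

$$u_A=\alpha\,(v-v(s)),\qquad u_P=3+\beta\,(v-v_2).$$

Set $\bar x_A=\bar x_P=s$ and $\bar x_h=(\theta R-\mu)/(\alpha v'(s))$. The reference marginal payoffs are

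$$\bar u_q=3-\beta(v_2-v_1),\quad\bar u_h=-r,\quad\bar u_A=0,\quad\bar u_l=2,\quad\bar u_o=3,\quad\bar u_P=3+\beta D,$$

$$\bar u_f=\begin{cases}a_f,&a_f>0,\\ |a_f|/\theta-r,&a_f<0,\end{cases}\qquad\bar u_{f'}=\bar u_f+\mu\tau\lambda_f.$$

Note that $0<\bar u_f<1$. Finally, define the local profiles

$$\psi_A(\xi)=-\alpha v'(s)\xi,\quad\psi_P(\xi)=-\beta v'(s)\xi,\quad\psi_q(\xi)=\kappa\xi,\quad\psi_l=\frac{\mu(R-r)}{Rs+r\bar x_h}\varphi_l,$$

and $\psi_i=0$ at the other nodes.

**Lemma 4.1** *(Increments of SSD).* Fix $\alpha$ sufficiently small. For any $\tau,\kappa>0$, small $\mu$ and large $\beta$, the remaining reference masses and strictly concave payoffs can be chosen so that (4) holds with

$$\Delta_{ik}=(\bar u_k-\bar u_i)\xi_i-\bar x_i\psi_k(\xi_k)\ \text{ on the arcs (5)},\qquad\Delta_{Pq}=-\kappa G'(v_1)\xi_q,\tag{7}$$

and all other increments zero. No mass depends on $\kappa$, and only $\bar x_q,\bar x_o$ depend on $\beta$. Each $\bar x_{f'}$ is smooth in $\mu$ at $0$. The mass $\bar x_o$ is smooth in $1/\beta$ at $0$, where it equals $G(v_2)/D$. •

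### B. Universality of SSD

**Theorem 4.2** *(SSD with two non-concave nodes).* For every non-concave $C^2$ function $p$, SSD is universal over networks in which two nodes carry copies of $p$ and all others satisfy (A1). The invariant manifolds lie in the interior of $\mathcal S$.

*Proof.* Given $g$ and $\varepsilon$, take a filter system that $\varepsilon$-realizes $g$. In the limit system (7), eliminate $\xi_P=-\sum_{i\ne P}\xi_i$. We reduce to (3) in four steps.

*Step 1: $\kappa\to\infty$.* The parameter $\kappa$ occurs only in the term $-\kappa G'(v_1)\xi_q$ of $\dot\xi_q$. After a change of time unit, Lemma 3.2(b) applies with small parameter $1/\kappa$. The reduced system has $\xi_q=0$.

*Step 2: $\beta\to\infty$.* Now $\beta$ and $\xi_o$ occur only in

$$\dot\xi_o=\sum_l\xi_l-\beta\big(D-\bar x_ov'(s)\big)\xi_o+\beta\bar x_ov'(s)\sum_{i\ne o,P}\xi_i.$$

By (6), $D-\bar x_ov'(s)$ has a positive limit. So Lemma 3.2(b) removes $\xi_o$ and leaves the other equations unchanged.

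*Step 3: $\mu\to0$.* We have $\sum_{A\to k}\bar u_k=L$ and $\sum_{h\to k}(\bar u_k+r)=R$. Put $e=\xi_h+\theta\xi_A$ and $\Psi=\sum_l\psi_l(\xi_l)$. Since $\theta R=L+\theta r$, (7) gives

$$\dot\xi_A=re-\mu\xi_A+s\Psi,\qquad\dot\xi_h=-Re+\mu\xi_A+\bar x_h\Psi.$$

Replace $\xi_A,\xi_h,\xi_f$ by $e$ and

$$Y=\frac{R\xi_A+r\xi_h}{R-\theta r},\qquad w_f=\frac{\mu\tau\lambda_f}{a_f}\xi_f.$$

Then $\xi_A=Y-re/(R-\theta r)$. With $c=(R-r)/(R-\theta r)>0$, the equations become

$$\begin{aligned}
\dot Y&=\mu c\Big(\sum_l\varphi_l(\xi_l)-\xi_A\Big),\\
\dot w_f&=\mu\tau\lambda_f\big(\xi_A-w_f-\mathbb 1_{\{a_f<0\}}e/\theta\big),\\
\dot e&=-(R-\theta r)e+O(\mu),\\
\dot\xi_{f'}&=a_fw_f-(2-\bar u_f)\xi_{f'}+O(\mu),\\
\dot\xi_l&=(2+r)e+\sum_{f\in\mathcal F_l}(2-\bar u_f)\xi_{f'}-\xi_l+O(\mu).
\end{aligned}$$

They are smooth in $\mu$. At $\mu=0$, the last three form a triangular Hurwitz system, whose rest point has $e=0$ and $\xi_l=\sum_{f\in\mathcal F_l}a_fw_f$. The reduced system is

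$$\dot Y=c\Big(\sum_l\varphi_l\Big(\sum_{f\in\mathcal F_l}a_fw_f\Big)-Y\Big),\qquad\dot w_f=\tau\lambda_f(Y-w_f).$$

*Step 4: $\tau\to0$.* The variable $Y$ is fast and stable, and the reduced system is (3).

Choosing $\tau,\mu,\beta,\kappa,\sigma$ in this order, and applying Lemma 3.2 each time, proves the theorem. ∎

With one non-concave node, the basic local route to oscillation is closed.

**Lemma 4.3** *(No Hopf bifurcation with one non-concave node).* Suppose all nodes but one satisfy (A1). At an interior rest point of SSD where the outflows are differentiable, the Jacobian has no non-zero purely imaginary eigenvalue. •

## V. Nodal Best Response Dynamics

Under NBRD, the pump relies on group size. A large group gains by moving into a region of increasing returns, although a small group does not.

### A. Construction of the Network

Fix a filter system. Take the nodes of Section IV, together with a node $f^\circ$ for each $f$ and a node $l'$ for each $l$. The edges underlie the arcs

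$$\begin{gathered}P\to q\to h\to A,\qquad h\to l'\to l\to o\rightleftarrows P,\\ A\to f^\circ\ \ (a_f>0),\qquad h\to f^\circ\ \ (a_f<0),\qquad f^\circ\to f\to f'\to l\ \ (f\in\mathcal F_l).\end{gathered}$$

Let $J=|\mathcal F|+n$. Put $J_{ik}=1$ on every arc incident to a node $f^\circ$, $f$, $f'$ or $l'$, and put

$$J_{hA}=|\{f:a_f>0\}|,\quad J_{lo}=|\mathcal F_l|+1,\quad J_{Pq}=J_{qh}=J,\quad J_{Po}=2J,\quad J_{oP}=3J.$$

These flows balance. Set $\bar x_f=\bar x_{l'}=2$, and $\bar x_i=\sum_kJ_{ik}$ at all other nodes except $P$.

Let $u_P(y)=\beta v(\gamma y)+c$ and $\bar x_P=s/\gamma$. For small $\gamma$, we have $\bar x_P>4J$ and $v'>0$ on $[s-4\gamma J,s+4\gamma J]$. The mean of $v$ on $[s,s+3\gamma J]$ exceeds $v(s+\gamma J)$ by $\gamma Jv'(s)/2+o(\gamma)>0$. So we can choose $\beta>0$ and $c$ such that

$$u_P(\bar x_P+J)=-4,\qquad\frac{p_P(\bar x_P+3J)-p_P(\bar x_P)}{3J}=6.\tag{8}$$

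The total mass $\rho$ is now fixed. Let $u_A(y)=\alpha\big(v(sy/(2\bar x_A))-v(s)\big)$, with $\alpha>0$ so small that $|u_A|<1$ on $[0,\rho]$.

Let $\mathcal C$ consist of the nodes $l'$ and the nodes $f^\circ$ with $a_f<0$. For small $\mu>0$, define

$$m_{l'}=1,\quad m_{f^\circ}=\frac{2|a_f|}\mu,\quad m=\sum_{i\in\mathcal C}m_i,\quad K_i=\frac{(1+m)\,u_A'(2\bar x_A)}{m_i}.$$

Also put $\eta_P=u_P(\bar x_P-3J)$ and $I_P=[\min_{[0,\bar x_P]}u_P-1,\,-4]$. Let $K$ be large and $\iota\in(0,1/2)$ small.

We say that a decreasing density $u$ has a *cliff* $(z,\eta,I,K)$ if:

- $u(z)=\eta$, and $u'=-K$ near $z$;
- $u'\le-K$ wherever $u\in I$;
- $u$ passes through all of the interval $I$ within distance $\iota$ of $z$.

Choose the remaining densities smooth, with negative derivative, as follows.

| Node | Values | Further conditions |
|---|---|---|
| $q$ | in $(-3,-2)$ on $[0,3J/2]$ | cliff $(2J,\eta_P,I_P,K)$ |
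| $h$ | in $(-2,-1)$ | none |
| $f^\circ$, $a_f<0$ | below $2$ | cliff $(2,0,[-1,1],K_{f^\circ})$ |
| $f^\circ$, $a_f>0$ | in $(1,2)$ | $u(2+y)=\frac32-y/a_f$ for small $y$ |
| $f$ | in $(2,3)$ | $u(1+y)=\frac52-y/(1-2\mu\lambda_f)$ for small $y$ |
| $f'$ | in $(2,3)$ | $u(2+y)=\frac52-y/(2\mu\lambda_f)$ for small $y$ |
| $l'$ | below $4$ | (9), and cliff $(3,0,[-1,1],K_{l'})$ |
| $l$ | in $(3,4)$ | (9) |
| $o$ | in $(4,5)$ on $[0,9J/2]$ | cliff $(5J,\eta_P,I_P,K)$ |

Condition (9) is that, for $T$ in a prescribed bounded interval,

$$u_{l'}\big(1+\sigma\mu\varphi_l(T)\big)=u_l\big(\bar x_l+1+\sigma(T-\mu\varphi_l(T))\big)=\tfrac72-\sigma T.\tag{9}$$

This defines decreasing functions once $\mu\sup\varphi_l'<1$. The cliffs and the linear pieces are chosen independently of $\sigma$.

**Lemma 5.1** *(Increments of NBRD).* For large $K$ and then small $\iota$, all best responses near $\bar{\mathbf x}$ are unique, and (4) holds. Each node $i\in\{q,f^\circ,f',l,o\}$ has increment $\xi_i$ on its outgoing arc. With $T_h=\xi_h+\xi_A+\sum_{i\in\mathcal C}\xi_i$ and $T_A=\xi_A+\sum_{a_f>0}\xi_{f^\circ}$, the other non-zero increments are

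$$\begin{aligned}
\Delta_{hA}&=(1+m)T_h-\xi_A,&\Delta_{hi}&=-m_iT_h-\xi_i\quad(i\in\mathcal C),\\
\Delta_{Af^\circ}&=\frac{a_f}{a^+}T_A-\xi_{f^\circ},&\Delta_{ff'}&=2\mu\lambda_f(\xi_f+\xi_{f'})-\xi_{f'},\\
\Delta_{l'l}&=\xi_{l'}-\mu\varphi_l(\xi_{l'}+\xi_l),&\Delta_{Pi}&=-\xi_i+O(1/K)(\xi_P+\xi_q+\xi_o)\quad(i=q,o).
\end{aligned}$$

•

### B. Universality of NBRD

**Theorem 5.2** *(NBRD with two non-concave nodes).* For every non-concave $C^2$ function $p$, NBRD is universal over networks in which two nodes carry copies of $p$ and all others satisfy (A1). The invariant manifolds lie in the interior of $\mathcal S$, and all best responses near them are unique.

*Proof.* Start from a filter system that $\varepsilon$-realizes $g$. We choose $K$ after $\mu$, so Lemma 3.2(a) lets us drop the $O(1/K)$ terms. Eliminate $\xi_P$, and replace $\xi_q,\xi_h,\xi_A,\xi_f$ by

$$\tilde\xi_q=\xi_q/\mu,\qquad\tilde\xi_h=\xi_h/\mu,\qquad Y=T_h/\mu,\qquad w_f=\mu\lambda_f\xi_f/a_f.$$

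Then $\xi_A=\mu(Y-\tilde\xi_h)-\sum_{i\in\mathcal C}\xi_i$, and the limit system is smooth in $\mu$ at $0$. Its slow equations are

$$\dot w_f=\frac{\mu\lambda_f}{a_f}\big(\xi_{f^\circ}+\xi_{f'}-2a_fw_f+O(\mu)\big).$$

At $\mu=0$, the other equations are

$$\begin{aligned}
&\dot{\tilde\xi}_q=-2\tilde\xi_q,\qquad\dot{\tilde\xi}_h=\tilde\xi_q-\tilde\xi_h,\qquad\dot\xi_{l'}=-2\xi_{l'},\qquad\dot\xi_{f'}=2a_fw_f-2\xi_{f'},\\
&\dot\xi_l=\xi_{l'}+\sum_{f\in\mathcal F_l}\xi_{f'}-\xi_l,\qquad\dot\xi_o=\sum_l\xi_l-2\xi_o,\\
&\dot Y=\tilde\xi_q+\tilde\xi_h+\sum_l\varphi_l(\xi_{l'}+\xi_l)-Y,\\
&\dot\xi_{f^\circ}=2a_fY-2\xi_{f^\circ}\qquad(a_f<0),\\
&\dot\xi_{f^\circ}=\frac{a_f}{a^+}\Big(\sum_{a_k>0}\xi_{k^\circ}-\sum_{i\in\mathcal C}\xi_i\Big)-2\xi_{f^\circ}\qquad(a_f>0).
\end{aligned}$$

In this order the Jacobian is block triangular, with eigenvalues $-1$ and $-2$. The unique rest point has $\xi_{f'}=a_fw_f$, has $Y$ as in (3), and has $\xi_{f^\circ}=a_fY$ for every $f$. For $a_f>0$, the last identity uses $\sum_fa_f=0$. The reduced system is therefore (3), and Lemma 3.2(b) completes the proof. ∎

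Lemma 2.2 and Theorems 4.2 and 5.2 give the dichotomy.

**Corollary 5.3** *(Concavity is the exact boundary).* Let a class of $C^2$ payoffs on $\mathbb R_+$ contain the strictly concave ones and be closed under taking copies. If all its members are concave, then all solutions of SSD and NBRD approach $\mathcal{NE}$. Otherwise, both dynamics are universal over networks with payoffs in the class. •

**Example 5.4** *(Cycles and chaos).* A non-vanishing field on the circle gives an asymptotically stable periodic orbit. The suspension of a hyperbolic toral automorphism is a transitive Anosov flow, and so is structurally stable [13]. For small $\varepsilon$, it gives a transitive attractor with positive topological entropy and dense periodic orbits. Both examples exist with $p(y)=y^2$. •

## VI. Network Restricted Payoff Maximization

The proof in [1] uses concavity to show that $U$ increases as the population moves toward its target. We use the value of the target instead,

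$$W(\mathbf x)=\max_{\mathbf z\in\mathcal R(\mathbf x)}U(\mathbf z).$$

For $T\subseteq\mathcal V$, let $\overline T$ consist of $T$ and its neighbors. The supply and demand theorem [14] gives

$$\mathcal R(\mathbf x)=\{\mathbf z\in\mathcal S:\ \mathbf z(T)\le\mathbf x(\overline T)\text{ for all }T\subseteq\mathcal V\}.\tag{10}$$

**Lemma 6.1** *(Targets do not get worse).* For arbitrary $C^2$ payoffs, $W$ is Lipschitz and is non-decreasing along every solution of NRPM. •

**Lemma 6.2** *(Constant value implies rest).* Let $\boldsymbol\chi,\boldsymbol\zeta:\mathbb R\to\mathcal S$ be continuous, with $\dot{\boldsymbol\chi}=\boldsymbol\zeta-\boldsymbol\chi$. Suppose that $\boldsymbol\zeta(t)$ is the unique maximizer of $U$ on $\mathcal R(\boldsymbol\chi(t))$ for every $t$, and that $U(\boldsymbol\zeta(t))$ is constant. Then $\boldsymbol\chi=\boldsymbol\zeta$ is constant. •

**Theorem 6.3** *(NRPM without concavity).* Let the payoffs be arbitrary $C^2$ functions, and let $\mathbf x(t)$ be a solution of NRPM. Suppose that the maximizer $\mathbf z^*$ is unique at every limit point of the solution. Then every limit point is a rest point and lies in $\mathcal{NE}$, and $U(\mathbf x(t))$ converges.

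*Proof.* By Lemma 6.1, $W$ equals a constant $W^*$ on the set $\Omega$ of limit points. Let $\mathbf x(t_k)\to\mathbf x^\infty$ with $t_k\to\infty$. Along a subsequence, the uniformly Lipschitz curves $\mathbf x(t_k+\cdot)$ converge locally uniformly to a curve $\boldsymbol\chi:\mathbb R\to\Omega$.

The maximizer correspondence has a closed graph, by (10) and the continuity of $W$. Hence $\boldsymbol\zeta=\mathbf z^*\circ\boldsymbol\chi$ is continuous, and the targets at times $t_k+t$ converge to $\boldsymbol\zeta(t)$ for almost every $t$. Dominated convergence gives $\dot{\boldsymbol\chi}=\boldsymbol\zeta-\boldsymbol\chi$. Lemma 6.2 now gives $\mathbf z^*(\mathbf x^\infty)=\mathbf x^\infty$.

Moving a small mass from an occupied node to a neighbor is feasible, so optimality implies $\mathbf x^\infty\in\mathcal{NE}$. Finally, $U=W^*$ on $\Omega$, so $U(\mathbf x(t))\to W^*$. ∎

Under (A1) the maximizer is always unique, so this contains the convergence theorem for NRPM in [1].

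**Example 6.4** *(The uniqueness hypothesis cannot be dropped).* Take two adjacent nodes with payoff $y^2$. Both vertices of $\mathcal S$ are optimal at every state. Alternating between them at unit time intervals gives a solution that oscillates forever. •

## VII. Conclusion

For selfish agents and for nodal coordination, the convergence theorems of [1] extend to concave payoffs and to no larger class of $C^2$ payoffs closed under taking copies. Two non-concave nodes already allow approximations of all smooth flows on closed manifolds. Under population-wide coordination, convergence to the set of rest points can fail only through ties.

Our attractors are local, and we give no bound on the size of the networks or of their parameters. We also leave open whether one non-concave node can be universal. For SSD, Lemma 4.3 excludes Hopf bifurcations but not global mechanisms.

## Appendix

### A. Proofs of Results on Universal Families

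**1) Proof of Lemma 3.2.** (a) A compact normally attracting manifold persists under $C^1$-small perturbations as a $C^1$-close invariant manifold [11], [12]. The rate bounds can be checked at one large time, so they persist with an arbitrarily small loss. We keep the same $\pi$, and the induced field on $M$ changes little in $C^1$.

(b) Take a ball containing the manifold of the reduced field in its interior. By [15, Theorem 9.1], for small $\mu$ there is a locally invariant graph $\mathbf b=\mathbf b_\mu(\mathbf a)$ over this ball. It satisfies $\mathbf b_\mu\to\mathbf b_0$ in $C^1$, and its normal contraction rate is bounded away from zero.

The field on this graph, divided by $\mu$, converges in $C^1$ to the reduced field. By (a), the graph contains a realizing manifold, with rates of order $\mu$. On its full normal bundle the linearized flow is block triangular. The two blocks are the normal directions within the graph and the directions normal to the graph. Both contract faster than the tangential rate, so the manifold is normally attracting in the full space. ∎

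**2) Proof of Lemma 3.3.**

*Step 1: Embedding.* Let $d=2\dim M+1$. By [16, Theorem 3], for a generic pair of a vector field $g$ and a function $H$, the Lie derivatives $(H,L_gH,\dots,L_g^{d-1}H)$ embed $M$ in $\mathbb R^d$. Embeddings form an open set. So, after changing $g$ by less than $\varepsilon/2$, we may assume this holds with $g$ and $H$ smooth. The embedded orbits solve a chain of $d$ integrators with input $L_g^dH$.

Let $\omega'$ bound the exponential growth of the linearized flow of $g$ in both time directions. Choose distinct $\lambda_1,\dots,\lambda_d>\omega'$, and put $\mathbf B=-\operatorname{diag}(\lambda_k)$ and $\mathbf b=(\lambda_k)_k$. This pair is controllable, so it is equivalent to the chain of integrators by a linear change of coordinates and a linear feedback.

Extend the resulting input from the embedded manifold to a smooth function $\Phi_0$ on $\mathbb R^d$. Then $\dot{\mathbf w}=\mathbf B\mathbf w+\mathbf b\Phi_0(\mathbf w)$ has an invariant manifold $\Lambda_0$ on which it is conjugate to $g$.

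*Step 2: Attraction.* For $\mathbf w\in\Lambda_0$, let $X_t$ be the linearized flow along the orbit of $\mathbf w$. Let $\mathbf n(t)$ be the class of $X_t^{-1}\mathbf b$ in $\mathbb R^d/T_{\mathbf w}\Lambda_0$. Define

$$\Gamma_{\mathbf w}=\int_0^\infty e^{-2\omega t}\,\mathbf n(t)\mathbf n(t)^T\,dt.$$

The vector $\mathbf n(t)$ and its first derivatives in $\mathbf w$ grow at most exponentially. So $\Gamma$ is $C^1$ for large $\omega>\omega'$.

It is also positive definite. Suppose a conormal vector $\boldsymbol\eta$ annihilates $\mathbf n(t)$ for all $t\ge0$. Then $\boldsymbol\eta(t)=X_t^{-T}\boldsymbol\eta$ is orthogonal to $\mathbf b$, and hence

$$\dot{\boldsymbol\eta}=-(\mathbf B+\mathbf bD\Phi_0)^T\boldsymbol\eta=-\mathbf B^T\boldsymbol\eta.$$

Controllability gives $\boldsymbol\eta=0$.

Using a tubular neighborhood, add to $\Phi_0$ a $C^1$ function that vanishes on $\Lambda_0$ and has normal derivative $-\frac12\mathbf n(0)^T\Gamma_{\mathbf w}^{-1}$. Call the sum $\Phi$. Along an orbit, identify the normal spaces by $X_t$. The Gramian and a normal variation $\boldsymbol\nu$ of the new system then satisfy

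$$\dot\Gamma=2\omega\Gamma-\mathbf n\mathbf n^T,\qquad\dot{\boldsymbol\nu}=-\tfrac12\mathbf n\mathbf n^T\Gamma^{-1}\boldsymbol\nu.$$

Therefore $\frac d{dt}(\boldsymbol\nu^T\Gamma^{-1}\boldsymbol\nu)=-2\omega\,\boldsymbol\nu^T\Gamma^{-1}\boldsymbol\nu$. By compactness, $\Lambda_0$ is normally attracting.

*Step 3: Approximation.* Finite sums $\sum_lc_l\tanh(\mathbf k_l^T\mathbf w+e_l)$ are $C^1$-dense on compact sets [17, Theorem 3]. By Lemma 3.2(a), we can replace $\Phi$ by such a sum and keep the tangential rate below every $\lambda_k$.

By a small perturbation and the oddness of $\tanh$, we may assume that $c_l>0$ and that no entry of $\mathbf k_l$ is zero. Add one more such term, with a tiny coefficient, so that the entries of all the $\mathbf k_l$ sum to zero. For large $C$, put $a_{(l,k)}=(\mathbf k_l)_k/C$ and $\varphi_l(y)=c_l\tanh(Cy+e_l)$.

*Step 4: Separate filters.* Give each $l$ its own variables $w_{(l,k)}$, $k=1,\dots,d$, with rates $\lambda_k$. This is a filter system. The differences $w_{(l,k)}-w_{(1,k)}$ decay at rates $\lambda_k$, which exceed the tangential rate. On the invariant subspace where they vanish, the system is that of Step 3. Hence it $\varepsilon$-realizes $g$. ∎

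### B. Proofs of Results on SSD

**1) Proof of Lemma 4.1.** We first prescribe the mean payoffs $\hat u_i=p_i(\bar x_i)/\bar x_i$. The reference flows will be $J_{ik}=\bar x_i(\bar u_k-\hat u_i)$ on the arcs (5), together with $J_{Pq}=\beta G(v_1)$ and $J_{Po}=\beta G(v_2)$.

Take $\alpha$ so small that $|u_A|<\min\{r,\min_f\bar u_f\}$ on $[0,s]$. The total outflow $J_A$ of $A$ is positive and stays bounded as $\alpha\to0$, while $\bar x_h\to\infty$ uniformly for $\mu\le1$. So, for small $\alpha$, the number $\hat u_h=-J_A/\bar x_h$ lies in $(-r,0)$. This choice balances $A$.

Each node $i$ of type $f$, $f'$ or $l$ has one successor $k$. In this order, put $\hat u_i=(\bar u_i+\bar u_k)/2$ and choose $\bar x_i$ to balance its inflow. The masses $\bar x_{f'}$ so obtained are smooth in $\mu$ at $0$.

Let $J$ be the total outflow of $h$. It equals $\sum_lJ_{lo}$. Put

$$\bar x_q=\frac{\beta G(v_1)-2J}{\bar u_P+r},\quad\hat u_q=-r-\frac J{\bar x_q},\qquad\bar x_o=\frac{J+\beta G(v_2)}{\bar u_P-4},\quad\hat u_o=4.$$

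Then $J_{qh}=J_{Pq}-J_{qP}=J_{oP}-J_{Po}=J$, so all nodes balance. As $\beta\to\infty$, the two masses tend to $G(v_1)/D$ and $G(v_2)/D$, and $\hat u_q$ stays bounded. Thus, for large $\beta$, every $i\ne A,P$ satisfies

$$\bar u_i<\hat u_i<c_i:=\min_{i\to k}\bar u_k.$$

For small $\sigma$, choose a smooth $u_i$ with $u_i'<0$, with $u_i(0)\le(\hat u_i+c_i)/2$, with mean $\hat u_i$ on $[0,\bar x_i]$, and with

$$u_i(\bar x_i+\sigma\xi)=\bar u_i-\sigma\psi_i(\xi)-\sigma^2\xi$$

on the prescribed range of $\xi$. Such a density exists. The other conditions allow means near $\bar u_i$ and near $(\hat u_i+c_i)/2$, and they are preserved by convex combinations.

Near $\bar{\mathbf x}$, on each arc $i\to k$ of (5), every occupied stratum of $i$ earns less than $u_k(x_k)$. So (2) gives

$$\delta_{ik}=x_iu_k(x_k)-p_i(x_i).$$

If $k\ne P$, every occupied stratum of $k$ earns more than $u_i(x_i)$, so $\delta_{ki}=0$. For $i\in\{q,o\}$, the strata of $P$ near $s$ do not move, so

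$$\delta_{Pi}=\beta G\big(v_2+(u_i(x_i)-3)/\beta\big).$$

Expanding these expressions in $\sigma$ gives (4) and (7). ∎

**2) Proof of Lemma 4.3.** Call the exceptional node $0$. The Jacobian has zero column sums. For $j\in\mathcal N^i$, its entry $(j,i)$ is

$$[u_j(x_j)-u_i(x_i)]_+-c_{ji}\,u_i'(x_i)\quad\text{for some }c_{ji}\ge0.$$

If $u_0'(x_0)\le0$, all off-diagonal entries are non-negative, and Gershgorin's theorem proves the claim.

Suppose $u_0'(x_0)>0$. The nodes with $u_j(x_j)>u_0(x_0)$ are concave and send nothing to the other nodes. At rest, they therefore receive nothing from the other nodes, so none of them is adjacent to $0$. Hence the off-diagonal part of column $0$ is $-\mathbf b$, with $\mathbf b\ge0$.

Delete row and column $0$ to obtain $\mathbf Q$. Its off-diagonal entries are non-negative, and $\mathbf c=-\mathbf Q^T\mathbf 1\ge0$. Suppose $\mathrm i\omega\ne0$ is an imaginary eigenvalue of the Jacobian. By Gershgorin's theorem it is not an eigenvalue of $\mathbf Q$, so an eigenvector can be written as $(-1,\boldsymbol\eta)$. Then

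$$\mathrm i\omega\boldsymbol\eta=\mathbf Q\boldsymbol\eta+\mathbf b,\qquad\mathbf 1^T\boldsymbol\eta=1.$$

Summing the coordinates gives $\mathbf c^T\boldsymbol\eta=\mathbf 1^T\mathbf b-\mathrm i\omega$. On the other hand, $|Q_{jj}||\eta_j|\le\sum_{k\ne j}Q_{jk}|\eta_k|+b_j$. Summing these inequalities gives $|\mathbf c^T\boldsymbol\eta|\le\mathbf 1^T\mathbf b$, a contradiction. ∎

### C. Proof of Lemma 5.1 (NBRD)

*Nodes with one destination.* For $i\in\{q,f^\circ,f',l\}$, every stratum that $i$ can reach in its successor pays more than every other stratum available to it. This follows from the table and, for $q$, from (8). So $i$ sends everything to its successor.

At $o$, all options other than $P$ pay less than $5$ per unit mass. The function $p_P$ is convex on $[x_P,x_P+x_o]$, with chord slope $c'>5$ by (8). Sending $d$ to $P$ therefore yields at most $c'd+5(x_o-d)$ in total, while sending everything yields $c'x_o$. So $o$ sends everything to $P$.

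*The nodes $A$, $f$ and $l'$.* The same comparison shows that $A$ uses only its successors, $f$ uses only itself and $f'$, and $l'$ uses only itself and $l$. The remaining problems are strictly concave. Their solutions equalize marginal payoffs, at levels near $3/2$, $5/2$ and $7/2$ respectively. The table and (9) give the stated increments exactly.

*The nodes $h$ and $P$.* Each has one non-concave option $H$ and a set $\mathcal D$ of options with cliffs through a common interval $I$:

- for $h$, take $H=A$, $\mathcal D=\mathcal C$, $I=[-1,1]$ and $z^*=2\bar x_A$;
- for $P$, take $H=P$, $\mathcal D=\{q,o\}$, $I=I_P$, $z^*=\bar x_P-3J$ and $K_q=K_o=K$.

Let $z$ be the mass at $H$ after the move. Let $S$ be the current mass on the set consisting of the deciding node, $H$ and $\mathcal D$, and let $\bar S$ be its reference value.

For fixed $z$, the rest of the problem is strictly concave. Its common marginal payoff $\eta(z)$ decreases strictly with the mass distributed. The derivative of the optimal value in $z$ is $u_H(z)-\eta(z)$. At a level $\eta\in I$, only the nodes of $\mathcal D$ receive this mass, and they end at $u_i^{-1}(\eta)$. Define

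$$\Theta(z)=z+\sum_{i\in\mathcal D}u_i^{-1}\big(\min\{u_H(z),\max I\}\big).$$

The derivative is then positive if $\Theta(z)<S$. It is negative if $\Theta(z)>S$ and $u_H(z)\in I$. By construction, $u_H(z)\ge\min I$ for all feasible $z$, and $u_H(z)\in I$ for all feasible $z$ near or above $z^*$.

We have $\Theta(z^*)=\bar S$. The number $u_H'(z^*)\sum_{i\in\mathcal D}1/K_i$ equals $m/(1+m)$ for $h$ and is $O(1/K)$ for $P$, so it is less than one. The slope condition on the cliffs now gives

$$\Theta'(z)\ge1-|u_H'(z)|\sum_{i\in\mathcal D}\frac1{K_i}>0\qquad\text{for }|z-z^*|\le\iota_0,$$

where $\iota_0>0$ does not depend on $\iota$. The width condition gives $|\Theta(z)-\bar S-(z-z^*)|\le|\mathcal D|\iota$ for every feasible $z$.

Take $|\mathcal D|\iota<\iota_0/2$. For states near $\bar{\mathbf x}$, the derivative then changes sign exactly once, from positive to negative, at an interior point near $z^*$. This point is the unique global maximizer. It solves $\Theta(z)=S$, so it is $C^1$ in $S$.

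For $h$, at $\bar S$ we get $dz/dS=1+m$. The final mass at $i\in\mathcal C$ has derivative $-(1+m)u_A'(z^*)/K_i=-m_i$. For $P$, the final masses at $q$ and $o$ have derivatives $O(1/K)$. Subtracting the current masses gives the stated increments. ∎

### D. Proofs of Results on NRPM

**1) Proof of Lemma 6.1.** The set $\mathcal R(\mathbf x)$ consists of the vectors $\mathbf M\mathbf x$, where $\mathbf M$ is column stochastic and supported on the edges and the diagonal. So $W$ is a maximum of uniformly Lipschitz functions.

Let $\mathbf z=\mathbf x+\dot{\mathbf x}$ be optimal at time $t$. We have $\mathbf z\in\mathcal R(\mathbf x)\cap\mathcal R(\mathbf z)$, so (10) gives $\mathbf z\in\mathcal R(\mathbf x+\tau(\mathbf z-\mathbf x))$ for $\tau\in[0,1]$. Hence $W(\mathbf x(t+\tau))\ge W(\mathbf x(t))-o(\tau)$. The absolutely continuous function $W(\mathbf x(t))$ thus has a non-negative derivative almost everywhere. ∎

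**2) Proof of Lemma 6.2.** It suffices to show that $\boldsymbol\zeta$ is constant, because $\boldsymbol\chi$ is bounded as $t\to-\infty$. Let $E$ be the set of times near which $\boldsymbol\zeta$ is not constant. It is closed and, by continuity, has no isolated points. Suppose it is non-empty.

Call $T$ *tight* at $t$ if $\boldsymbol\zeta(t)(T)=\boldsymbol\chi(t)(\overline T)$. Choose $t_0\in E$ with the fewest tight sets. Take an open interval $I\ni t_0$ so small that every $T$ not tight at $t_0$ satisfies

$$\boldsymbol\zeta(t)(T)<\boldsymbol\chi(t')(\overline T)\qquad\text{for all }t,t'\in I.\tag{11}$$

By minimality, all times in $E\cap I$ have the same tight sets. Choose $a<b$ in $E\cap I$ with a point of $E$ strictly between them.

Let $T$ be tight at $t_0$. On each component of $[a,b]\setminus E$, the target is constant, so the slack $\boldsymbol\chi(\overline T)-\boldsymbol\zeta(T)$ is monotone. It vanishes at both ends, and hence throughout. Thus $T$ is tight on all of $[a,b]$, and there

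$$\frac d{dt}\boldsymbol\chi(\overline T)=\boldsymbol\zeta(\overline T)-\boldsymbol\zeta(T)\ge0.$$

It follows that $\boldsymbol\zeta(t)(T)\le\boldsymbol\chi(b)(\overline T)$ for $t\in[a,b]$. Together with (10) and (11), this gives $\boldsymbol\zeta(t)\in\mathcal R(\boldsymbol\chi(b))$. Since $U(\boldsymbol\zeta(t))=U(\boldsymbol\zeta(b))$, uniqueness forces $\boldsymbol\zeta(t)=\boldsymbol\zeta(b)$ on $[a,b]$. This contradicts the choice of $a$ and $b$. ∎

### E. Proof of Lemma 2.2

For SSD,

$$\dot U=\sum_i\sum_{j\in\mathcal N^i}\delta_{ij}\big(u_j(x_j)-u_i(x_i)\big).$$

By concavity each term is non-negative, and the sum vanishes only on $\mathcal{NE}$.

For NBRD, let $\mathbf d^i$ be the change of state proposed by node $i$. Concavity gives

$$\dot U=\sum_i\nabla U(\mathbf x)^T\mathbf d^i\ge\sum_i\big(U(\mathbf x+\mathbf d^i)-U(\mathbf x)\big).$$

The right side is a sum of optimal gains. It is continuous and non-negative, and it vanishes only on $\mathcal{NE}$.

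In both cases, $\dot U$ is bounded below by a continuous non-negative function of $\mathbf x$ that vanishes only on $\mathcal{NE}$. Along a solution, this function is integrable and uniformly continuous in time. It therefore tends to zero. ∎
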